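# TIME STEP SELECTION FOR PSEUDO-TRANSIENT CONTINUATION: A SQUARE ROOT BOUND FOR UNIFORMLY MONOTONE SYSTEMS WITH LIPSCHITZ JACOBIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be uniformly monotone with constant $k_1$, let its possibly nonsymmetric Jacobian have Lipschitz constant $L$, and suppose $\kappa=L\|g(v^0)\|/k_1^2>1$. The time steps of Bank and Rose bring the linearly implicit Euler iteration from $v^0$ to the region of quadratic convergence in $O(\kappa)$ steps. For the same iteration and the same hypotheses we give a deterministic rule that needs $O(\kappa^{1/2})$ steps, and a random rule without any search that needs $O(\kappa^{1/2})$ steps on average. The exponent $1/2$ is optimal among all choices of time steps that keep the residual below a fixed multiple of its initial value.

## 1. Introduction.

A standard way to solve

$$g(u)=0,\qquad g:R^n\to R^n, \tag{1.1}$$

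from a poor initial guess $v^0$ is to march toward the steady state of $du/dt+g(u)=0$ by the linearly implicit Euler formula

$$(I/s_k+g'(v^k))(v^{k+1}-v^k)=-g(v^k),\qquad 0<s_k\le\infty. \tag{1.2}$$

This is the $s$-method of Bank and Rose [3], now usually called pseudo-transient continuation [9]. The choice $s_k=\infty$ gives Newton's method. We ask how few steps of (1.2) suffice when the $s_k$ are well chosen.

Our hypotheses are those of [3, Theorem 2]. The mapping $g$ is continuously differentiable and, for some $k_1>0$,

$$x^Tg'(u)x\ge k_1\|x\|^2,\qquad x,u\in R^n. \tag{1.3}$$

All norms are 2-norms. By the uniform monotonicity theorem [13, § 6.4], such a mapping is a homeomorphism of $R^n$. Its zero $u^*$ satisfies $\|u-u^*\|\le\|g(u)\|/k_1$ for all $u$. We also require, for some $L>0$,

$$\|g'(u)-g'(v)\|\le L\|u-v\|\quad\text{on } D=\{u: \|u-u^*\|\le 2\|g(v^0)\|/k_1\}. \tag{1.4}$$

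Discretizations of $-\Delta u+b\cdot\nabla u+f(u)=0$, with $\nabla\cdot b=0$ and $f$ smooth and increasing, are typical examples. Their Jacobians are nonsymmetric and grow under mesh refinement, so we want estimates that involve neither $n$ nor $\|g'\|$. Newton's method converges quadratically once $\|g\|\le k_1^2/L$, and the natural measure of difficulty is therefore

$$\kappa=L\|g(v^0)\|/k_1^2. \tag{1.5}$$

Bank and Rose prove global and quadratic convergence for the rule

$$s_k\|g(v^k)\|=\delta\le k_1/L. \tag{1.6}$$

For $\delta=k_1/L$, their inequality (3.11) shows that the Newton region is reached in $O(\kappa)$ steps, and § 4 shows that (1.6) can really need this many. The adaptive time steps of [4], [1] rest on a one-step residual estimate of the same type, and the bound for damped Newton steps in [14] is also linear in $\kappa$. We know of no published bound of smaller order for (1.2) under (1.3)–(1.4).

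More is known if the problem or the iteration is changed. For gradients of convex functions, Mishchenko [11] and Doikov and Nesterov [5] take $s_k$ of order $(L\|g(v^k)\|)^{-1/2}$. We borrow this scale. Their proofs use descent of the underlying function, which has no counterpart here.

For general monotone mappings one may add an extragradient step [12], or anchoring and extrapolation [8], [15]. Starting at distance $R$ from a solution, the anchored methods reach residual $\varepsilon$ with $O((LR^2/\varepsilon)^{2/5})$ evaluations of $g$ and $g'$, up to a logarithm in [8]. With restarts this corresponds to the exponent $2/5$ in $\kappa$. We do not improve that exponent; our results concern the unmodified iteration (1.2).

In § 2 we describe two rules for the time steps, one random and one based on a scalar search. Section 3 contains the stability analysis for both. The main result, Theorem 1 of § 4, replaces $O(\kappa)$ by $O(\kappa^{1/2})$ and retains quadratic convergence. Theorem 2 shows that this order cannot be lowered by any choice of time steps and damping factors in $(0,1]$ that keeps the residual below a fixed multiple of $\|g(v^0)\|$. In § 5 we extend the random rule to $k_1=0$, assuming a global Lipschitz condition and a condition on one level set of $\|g\|$.

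## 2. Time step selection.

The rules contain a small absolute constant $\alpha>0$. Throughout, $C$ denotes absolute constants that do not depend on $\alpha$, and $X\lesssim Y$ means $X\le CY$. We require $\alpha$ to be sufficiently small at finitely many places and regard it as fixed thereafter.

The iteration is divided into stages. Each stage attempts to halve the residual.

**Algorithm stage** $(v)$

1. $G\leftarrow\|g(v)\|$; $\ \sigma\leftarrow(\alpha^3/(LG))^{1/2}$; $\ u^0\leftarrow v$; $\ k\leftarrow0$;
2. while $G/2<\|g(u^k)\|\le 3G/2$, do lines 3 and 4;
3. choose $\theta_k\in[1,2]$;
4. compute $u^{k+1}$ from $u^k$ by (1.2) with time step $\theta_k\sigma$; $\ k\leftarrow k+1$;
5. if $\|g(u^k)\|\le G/2$ then return $(u^k)$ else return $(v)$.

Let $N\le\infty$ be the number of steps taken. The stage *succeeds* if it returns $u^N$ and *fails* if it returns $v$. We analyze it in two settings.

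- **(U)** Conditions (1.3) and (1.4) hold, and $k_1^2/L<G\le\|g(v^0)\|$.
- **(M)** Condition (1.3) holds with $k_1=0$, the inequality in (1.4) holds on all of $R^n$, and $G>0$.

**Scaling.** Within a stage we replace $g(u)$ by $g(\sigma Gu)/G$ and keep the same letters. Then $\|g(u^0)\|=1$, the time steps are the $\theta_k$, the Lipschitz constant is $\alpha^3$, and (1.3) holds with constant $m=\sigma k_1$. In setting (U),

$$(\alpha^3/\kappa)^{1/2}\le m=\bigl(\alpha^3k_1^2/(LG)\bigr)^{1/2}\le\alpha^{3/2}. \tag{2.1}$$

For $k<N$ let $\mathcal B_k$ be the closed ball of radius $2\alpha^{-1/2}$ about $u^k$. The Lipschitz condition holds on $\mathcal B_k$. This is clear in setting (M). In setting (U), the scaled set $D$ has radius at least $2/m$, while $\|u^k-u^*\|\le 3/(2m)$ and $1/(2m)\ge2\alpha^{-1/2}$. Consequently,

$$\|K-K'\|\le4\alpha^{5/2}\le\alpha^2 \tag{2.2}$$

whenever $K$ and $K'$ are values of $g'$ in $\mathcal B_k$, or averages of such values.

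Write $g_k=g(u^k)$, $J_k=g'(u^k)$, $x_k=u^{k+1}-u^k$ and $e_k=g_{k+1}-g_k-J_kx_k$. With $F_k=(I+\theta_kJ_k)^{-1}$, which has norm at most one, a step satisfies

$$x_k=-\theta_kF_kg_k,\qquad g_{k+1}=F_kg_k+e_k,\qquad x_k+\theta_kg_{k+1}=\theta_ke_k. \tag{2.3}$$

If $N<\infty$, we append one more step with $\theta_N=1$, for the analysis only. From (2.3) and Taylor's theorem,

$$\|g_k\|\le2,\qquad\|x_k\|\le4,\qquad\|e_k\|\le8\alpha^3\qquad(k\le N). \tag{2.4}$$

**A merit function.** The error $e_k$ can raise the residual in directions where $J_k$ is large, although a very short displacement would remove it. We discount such directions by using the value of the Levenberg–Marquardt problem [10],

$$\Psi_k=\min_z\ \{\|g_k-J_kz\|^2+\alpha\|z\|^2\}. \tag{2.5}$$

The minimizer $z_k$ solves $(J_k^TJ_k+\alpha I)z_k=J_k^Tg_k$. With $y_k=g_k-J_kz_k$ we have

$$J_k^Ty_k=\alpha z_k,\qquad\Psi_k=\|y_k\|^2+\alpha\|z_k\|^2\le\|g_k\|^2. \tag{2.6}$$

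Define a line and two scalar functions on it by

$$\ell_k(t)=u^k-z_k-ty_k,\qquad h_k(t)=-y_k^Tg(\ell_k(t)),\qquad a_k(t)=h_k'(t).$$

Thus $a_k(t)=y_k^Tg'(\ell_k(t))y_k\ge m\|y_k\|^2$. The purpose of line 3 is to keep $\theta_k$ away from narrow peaks of $a_k$.

*Random rule.* Draw $\theta_k$ uniformly from $[1,2]$, independently of all earlier draws. This rule computes none of $z_k$, $y_k$, $h_k$.

*Search rule* (setting (U) only). Bisect $[1,2]$ a total of $\lceil\frac12\log_2\kappa\rceil$ times, each time keeping a half on which $h_k$ increases least. Let $\theta_k$ be the midpoint of the last interval.

Random evaluation times have been used in the backward Euler method to handle coefficients that are irregular in time [6]. The search resembles that of [3, § 2] in using only values of $g$ along a line.

Both rules satisfy

$$\mathbb E[a_k(\theta_k)\mid\theta_0,\dots,\theta_{k-1}]\le2\int_1^2a_k(t)\,dt\qquad(k<N), \tag{2.7}$$

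where expectations may be ignored for the search rule. For the random rule, (2.7) is immediate. For the search rule, the mean of $a_k$ over the last interval is at most $\int_1^2a_k$. The function $a_k$ has Lipschitz constant $\alpha^3\|y_k\|^3$ on $[1,2]$. Hence, by (2.1), $a_k(\theta_k)$ exceeds that mean by at most

$$\alpha^3\kappa^{-1/2}\|y_k\|^2\le m\|y_k\|^2\le\int_1^2a_k(t)\,dt.$$

## 3. Stability of a stage.

We need two elementary inequalities. The first applies Glaeser's bound for the gradient of a nonnegative function [7] to a difference of translates of $g$. Other curvature estimates drawn from monotonicity, under stronger smoothness assumptions, appear in [2].

**LEMMA 1.** *Let $g$ be monotone and let $x=u-v$. Suppose $g'$ has Lipschitz constant $L$ on a convex set containing the closed balls of radius $\|x\|/2$ about $u$ and $v$. Then*

$$\|(g'(u)-g'(v))^Tx\|^2\le4L\|x\|\;x^T(g(u)-g(v)).$$

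*Proof.* Assume $x\ne0$. The function $\phi(\xi)=x^T(g(u+\xi)-g(v+\xi))$ is nonnegative, and its gradient at $0$ is $b=(g'(u)-g'(v))^Tx$. Take $\xi=-b/(2L\|x\|)$, so that $\|\xi\|\le\|x\|/2$. Then

$$0\le\phi(\xi)\le\phi(0)+b^T\xi+L\|x\|\|\xi\|^2=\phi(0)-\|b\|^2/(4L\|x\|).\qquad\square$$

**LEMMA 2.** *Let $x^TKx\ge0$ for all $x$, let $\theta>0$, and put $F=(I+\theta K)^{-1}$ and $B=I-F=\theta KF=\theta FK$. Then, for all $x$,*

$$\|B^Tx\|^2\le\|x\|^2-\|Fx\|^2.$$

*Proof.* We have $x^TBx-\|Bx\|^2=\theta(Fx)^TK(Fx)\ge0$. The same calculation for $K^T$ gives $\|B^Tx\|^2\le x^TBx$. Finally, $\|x\|^2-\|Fx\|^2=2x^TBx-\|Bx\|^2\ge x^TBx$. $\square$

We measure the linearization error by

$$E_k=\max\{e_k^T\zeta:\ \zeta^TJ_k\zeta+\alpha^2\|\zeta\|^2\le1\}. \tag{3.1}$$

By (2.4), $E_k\le8\alpha^2$ for $k\le N$.

The plan is to compare two consecutive steps with two exact backward Euler steps. Fix $k<N$ and drop the subscript $k$ from $y,z,\ell,a$. Put

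$$\theta=\theta_k,\qquad T=\theta_k+\theta_{k+1}\in[2,4],\qquad J(t)=g'(\ell(t)).$$

Let $p_0=u^k-z$ and $c=g(p_0)-y$. By (2.6), $\|y\|\le\frac32$ and $\|z\|\le\frac32\alpha^{-1/2}$. Therefore

$$\|c\|\le\tfrac12\alpha^3\|z\|^2\le\alpha^2\|z\|. \tag{3.2}$$

Set $q_0=y$, and define $p_i,q_i$ by

$$q_i=g(p_i)-c,\qquad p_i=p_{i-1}-\theta_{k+i-1}q_i,\qquad i=1,2.$$

These equations are uniquely solvable because $p\mapsto p+tg(p)$ is uniformly monotone for $t>0$. Monotonicity gives $(q_{i-1}-q_i)^Tq_i\ge0$, that is,

$$\|q_{i-1}\|^2-\|q_i\|^2\ge\|q_{i-1}-q_i\|^2.$$

Writing $\Delta=\|y\|^2-\|q_2\|^2$, we obtain

$$\|y-q_1\|+\|y-q_2\|+\|p_1-\ell(\theta)\|+\|p_2-\ell(T)\|\lesssim\Delta^{1/2}. \tag{3.3}$$

For small $\alpha$, the ball $\mathcal B_k$ contains the points $p_i$ and $u^{k+i}$, $i=0,1,2$, and all points within distance 3 of $\ell([0,T])$. Finally, put $w_i=u^{k+i}-p_i$, so that $w_0=z$, and define

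$$A=\int_0^Ta(t)\,dt,\qquad P_k=(A+\alpha^2\|z\|^2)^{1/2},\qquad H_k=\Delta+\alpha\|w_1-z\|^2.$$

**PROPOSITION 1.** *In setting* (U) *or* (M), *for arbitrary $\theta_j\in[1,2]$ and every $k<N$,*

$$\|x_k\|\lesssim\|y_k\|+\|z_k\|+E_k, \tag{3.4}$$

$$P_k^2\lesssim H_k+\alpha^2E_k^2, \tag{3.5}$$

$$\Psi_{k+2}\le\Psi_k-H_k+C\alpha(H_k+E_k^2+E_{k+1}^2), \tag{3.6}$$

$$E_{k+1}^2\lesssim a_k(\theta_k)+H_k+\alpha^2E_k^2. \tag{3.7}$$

*Proof.* If $K$ is any average of $g'$ over points of $\mathcal B_k$, then (2.2) and (3.1) give

$$e_j^T\zeta\le E_j(\zeta^TK\zeta+2\alpha^2\|\zeta\|^2)^{1/2},\qquad j=k,k+1. \tag{3.8}$$

*Proof of (3.4).* Let $i\in\{1,2\}$ and $j=k+i-1$. Let $K_i$ be the mean of $g'$ on the segment from $p_i$ to $u^{k+i}$. Subtracting the equation for $p_i$ from the last equation of (2.3) gives

$$w_i+\theta_jK_iw_i=w_{i-1}+\theta_j(e_j-c). \tag{3.9}$$

Multiply by $2w_i^T$. By (3.8), $2e_j^Tw_i\le E_j^2+w_i^TK_iw_i+2\alpha^2\|w_i\|^2$. Together with (3.2), this yields

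$$\|w_i\|^2+\|w_i-w_{i-1}\|^2\le\|w_{i-1}\|^2+2E_j^2+C\alpha^2(\|w_i\|^2+\|z\|^2).$$

For small $\alpha$ it follows that

$$\|w_1\|\lesssim\|z\|+E_k,\qquad\|w_2\|\lesssim\|z\|+E_k+E_{k+1}, \tag{3.10}$$

and then that

$$\|w_2\|^2+\|w_1-z\|^2\le\|z\|^2+C(E_k^2+E_{k+1}^2+\alpha^2\|z\|^2). \tag{3.11}$$

Since $x_k=w_1-z-\theta q_1$ and $\|q_1\|\le\|y\|$, (3.4) follows from (3.10).

*Proof of (3.5).* Apply Lemma 1 to $\ell(t)$ and $\ell(t')$ and divide by $(t-t')^2$. The result is

$$\|(J(t)-J(t'))^Ty\|^2\le4\alpha^3\|y\|A\le6\alpha^3A,\qquad t,t'\in[0,T]. \tag{3.12}$$

By (2.6), $\|J(0)^Ty-\alpha z\|\lesssim\alpha^3\|z\|$. Hence

$$\|J(t)^Ty-\alpha z\|\lesssim\alpha P_k,\qquad t\in[0,T]. \tag{3.13}$$

We bound the two terms of $P_k^2$ separately. First,

$$A=y^T\bigl(g(p_0)-g(\ell(T))\bigr)=y^T(y-q_2)+y^T\bigl(g(p_2)-g(\ell(T))\bigr).$$

The first term on the right equals $\frac12(\Delta+\|y-q_2\|^2)$. In the second, expand $g$ about $\ell(T)$ and note that $\|J(T)^Ty\|\lesssim P_k$ by (3.13). With (3.3) we get

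$$A\lesssim\Delta+P_k\Delta^{1/2}. \tag{3.14}$$

Next let $K$ be the mean of $g'$ on the segment from $p_0$ to $p_1$, and let $F=(I+\theta K)^{-1}$. Then $y-q_1=\theta Kq_1$, so $q_1=Fy$. Lemma 2 gives $\|F^TK^Ty\|\le\Delta^{1/2}$.

For $0\le t\le\theta$, the point $p_0-tq_1$ of this segment is within $C\Delta^{1/2}$ of $\ell(t)$. Averaging (3.13) therefore gives $\|K^Ty-\alpha z\|\lesssim\alpha P_k+\Delta^{1/2}$. Since $\|F\|\le1$,

$$\alpha\|F^Tz\|\lesssim\Delta^{1/2}+\alpha P_k. \tag{3.15}$$

To pass from $F^Tz$ to $z$, let $d=w_1-Fz$. By (3.9),

$$d+\theta Kd=\theta\bigl(e_k-c+(K-K_1)w_1\bigr).$$

Multiply by $d^T$ and put $X=(\|d\|^2+d^TKd)^{1/2}$. From (2.2), (3.2), (3.8) and (3.10) we get $X^2\lesssim(E_k+\alpha^2\|z\|)X$. Thus $\|d\|\lesssim E_k+\alpha^2\|z\|$.

Multiplying the identity $z=Fz+d+(z-w_1)$ by $z^T$ shows that $\|z\|\le\|F^Tz\|+\|d\|+\|z-w_1\|$. With (3.15), this gives

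$$\alpha\|z\|\lesssim\Delta^{1/2}+\alpha P_k+\alpha E_k+\alpha\|z-w_1\|.$$

Square this inequality and add (3.14):

$$P_k^2\lesssim H_k+\alpha^2E_k^2+P_kH_k^{1/2}+\alpha^2P_k^2.$$

Young's inequality and the smallness of $\alpha$ now give (3.5).

*Proof of (3.6).* Use $w_2$ as a trial vector in the definition of $\Psi_{k+2}$. By Taylor's theorem and (3.2),

$$g_{k+2}-J_{k+2}w_2=q_2+\rho,\qquad\|\rho\|\le\tfrac12\alpha^3(\|z\|^2+\|w_2\|^2)\le1.$$

Thus $\Psi_{k+2}\le\|y\|^2-\Delta+4\|\rho\|+\alpha\|w_2\|^2$. By (3.10) and (3.11),

$$\Psi_{k+2}\le\Psi_k-H_k+C\alpha(E_k^2+E_{k+1}^2+\alpha^2\|z\|^2).$$

Bounding $\alpha^2\|z\|^2$ by (3.5) gives (3.6).

*Proof of (3.7).* Write the Taylor remainder as

$$\mathcal R(u,v)=\int_0^1[g'(u+t(v-u))-g'(u)](v-u)\,dt.$$

On pairs of points of $\mathcal B_k$ at distance at most 4, the function $\mathcal R$ has Lipschitz constant $C\alpha^3$. We compare $e_{k+1}=\mathcal R(u^{k+1},u^{k+2})$ with

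$$\bar e=\mathcal R(\ell(\theta),\ell(T))=-\int_\theta^T(J(t)-J(\theta))y\,dt.$$

By (3.3) and (3.10),

$$\|e_{k+1}-\bar e\|\lesssim\alpha^3(\|z\|+E_k+E_{k+1}+\Delta^{1/2}). \tag{3.16}$$

Let $\zeta$ be admissible in the definition of $E_{k+1}$. Then $\|\zeta\|\le1/\alpha$, and $\zeta^TJ(t)\zeta\le1$ by (2.2). Write $J(t)=2S(t)-J(t)^T$, where $S(t)$ is the symmetric part of $J(t)$. Since $S(t)$ is positive semidefinite, the Cauchy–Schwarz inequality gives $|\zeta^TS(t)y|\le a(t)^{1/2}$. The transposed terms are controlled by (3.12). Hence

$$\zeta^T\bar e\le\int_\theta^T\bigl(2a(t)^{1/2}+2a(\theta)^{1/2}+(6\alpha A)^{1/2}\bigr)dt\lesssim A^{1/2}+a(\theta)^{1/2}.$$

Combining this with (3.16) and maximizing over $\zeta$, we find

$$E_{k+1}\lesssim a(\theta)^{1/2}+P_k+\alpha^2(E_k+E_{k+1}+\Delta^{1/2}).$$

Absorb the term $\alpha^2E_{k+1}$, square, and use (3.5). This proves (3.7). $\square$

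The one term in Proposition 1 that is not paid for by a decrease of $\Psi$ is the point value $a_k(\theta_k)$. Condition (2.7) replaces it by an integral over $[1,2]$. Two steps always cover this interval, which is the reason for comparing two steps at a time.

**PROPOSITION 2.** *In setting* (U) *or* (M), *suppose* (2.7) *holds. Then*

$$\mathbb E\sum_{k<N}(P_k^2+E_k^2)\lesssim1, \tag{3.17}$$

*and the stage fails with probability at most $1/2$.*

*Proof.* Fix an integer $M\ge1$ and let $\nu=\min(N,M)$. The quantities

$$\mathcal H=\mathbb E\sum_{k<\nu}H_k,\qquad\mathcal E=\mathbb E\sum_{k\le\nu}E_k^2$$

are finite. The event $k<\nu$ is determined by $\theta_0,\dots,\theta_{k-1}$, and $\int_1^2a_k\le P_k^2$ because $T\ge2$. Hence (2.7) and (3.5) give

$$\mathbb E\sum_{k<\nu}a_k(\theta_k)\lesssim\mathcal H+\alpha^2\mathcal E.$$

Summing (3.7) and using $E_0\le8\alpha^2$, we get $\mathcal E\lesssim\alpha^4+\mathcal H+\alpha^2\mathcal E$. Therefore $\mathcal E\lesssim\alpha^4+\mathcal H$.

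Now sum (3.6). Since $\Psi_0\le1$ and $\Psi_1\le(1+8\alpha^3)^2$, for small $\alpha$ we obtain

$$\mathbb E(\Psi_\nu+\Psi_{\nu+1})+\tfrac12\mathcal H\le2+C\alpha. \tag{3.18}$$

Thus $\mathcal H+\mathcal E\lesssim1$. Using (3.5) and letting $M\to\infty$ gives (3.17).

Suppose the stage fails, and put $k=N-1$. By (2.3) and (2.4),

$$\tfrac32-8\alpha^3\le\|F_kg_k\|\le\|g_k\|\le\tfrac32.$$

For $q=F_k^Tg_k$, Lemma 2 then gives

$$\|g_k-q\|=\theta_k\|J_k^Tq\|\lesssim\alpha^{3/2}.$$

It follows that $\|g'(u)^Tq\|\lesssim\alpha^{3/2}$ whenever $\|u-u^k\|\le8$. In particular, $|q^T(g_j-g_k)|\lesssim\alpha^{3/2}$ for $j=N,N+1$. For these $j$ and every $z$,

$$\begin{aligned}\|g_j-J_jz\|^2+\alpha\|z\|^2&\ge2q^T(g_j-J_jz)-\|q\|^2+\alpha\|z\|^2\\&\ge2q^Tg_j-\|q\|^2-\|J_j^Tq\|^2/\alpha\\&\ge\|g_k\|^2-C\alpha^{3/2}.\end{aligned}$$

So failure implies $\Psi_N+\Psi_{N+1}\ge\frac92-C\alpha$. By (3.18), the probability of failure within $M$ steps is at most $(2+C\alpha)/(\frac92-C\alpha)\le\frac12$. Let $M\to\infty$. $\square$

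We also record that $\|g_{k+1}\|>\frac12$ when $k+1<N$. By (2.3) and (2.4), this gives

$$\|x_k\|\ge\tfrac14\qquad(k+1<N). \tag{3.19}$$

## 4. Uniformly monotone mappings.

In the original variables, the complete method is as follows.

**Algorithm solve**

1. $v\leftarrow v^0$;
2. while $\|g(v)\|>k_1^2/L$, set $v\leftarrow$ stage $(v)$;
3. continue from $v$ by (1.2) with $s_k=\infty$.

The steps of the successful stages, followed by those of line 3, form a single sequence $v^0,v^1,\dots$ satisfying (1.2).

**THEOREM 1.** *There are absolute constants $\alpha>0$ and $C_0$ with the following property. Let $g$ satisfy* (1.3) *and* (1.4), *and let $\kappa>1$.*

(a) *With the search rule no stage fails, and line 2 takes at most $C_0\kappa^{1/2}$ steps. Each step uses one Jacobian, two linear systems, and at most $4+\frac12\log_2\kappa$ values of $g$.*

(b) *With the random rule the expected number of steps in line 2, including those of failed stages, is at most $C_0\kappa^{1/2}$. Each step uses one Jacobian, one linear system, and one value of $g$.*

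(c) *With either rule, $\|g(v^k)\|\le\frac32\|g(v^0)\|$ for all $k$, and $v^k\to u^*$ quadratically (almost surely, for the random rule). For $0<\varepsilon\le k_1^2/L$, line 3 attains $\|g\|\le\varepsilon$ within $\lceil\log_2\log_2(2k_1^2/(L\varepsilon))\rceil$ steps.*

*Proof.* Every stage is called in setting (U). In its scaled variables,

$$P_k^2\ge2m\|y_k\|^2+\alpha^2\|z_k\|^2.$$

For $k+1<N$, inequalities (3.4) and (3.19) therefore give

$$1\lesssim(m^{-1}+\alpha^{-2})P_k^2+E_k^2.$$

Sum over these $k$ and apply (3.17) and (2.1). The result is

$$\mathbb EN\lesssim m^{-1}+\alpha^{-2}\lesssim\alpha^{-2}(LG/k_1^2)^{1/2}. \tag{4.1}$$

In particular the stage ends almost surely, and by Proposition 2 it succeeds with probability at least $\frac12$. The search rule is deterministic, so with that rule it always succeeds.

With the random rule, the $i$th attempt from a given point is made with probability at most $2^{1-i}$, and it uses fresh random numbers. The expected number of steps up to the first success is thus at most $2\,\mathbb EN$.

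After $j$ successes, $LG/k_1^2\le2^{-j}\kappa$. Summing (4.1) over $j$ gives the bound $C\alpha^{-2}\kappa^{1/2}$ in both (a) and (b). The work per step follows from the description of the rules.

The residual bound in (c) is enforced during line 2 by the stopping test of the stage. In line 3 put $\gamma_k=L\|g(v^k)\|/(2k_1^2)$, which is initially at most $\frac12$. A Newton step has length at most $\|g(v^k)\|/k_1$, so it stays in $D$ as long as $\|g(v^k)\|\le\|g(v^0)\|$. Taylor's theorem then gives, inductively,

$$\gamma_{k+1}\le\gamma_k^2,\qquad\|v^{k+1}-u^*\|\le\frac{L}{2k_1}\|v^k-u^*\|^2.$$

These inequalities prove the rest of (c). $\square$

The random rule uses $k_1$ only to decide when to leave line 2. If $k_1$ is unknown, one may instead try a Newton step before each stage and call the stage only if that step does not halve the residual. The trial always succeeds when $\|g(v)\|\le k_1^2/L$, so stages are still called only in setting (U). The expected extra cost is $O(1+\log\kappa)$ linear systems.

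We next show that the exponent in Theorem 1 is sharp. The lower bound also covers the damping parameter of [3, § 2], restricted to $(0,1]$:

$$v^{k+1}=v^k-t_k(I/s_k+g'(v^k))^{-1}g(v^k),\qquad0<s_k\le\infty,\quad0<t_k\le1. \tag{4.2}$$

The parameters may be chosen with complete knowledge of $g$.

**THEOREM 2.** *Given $k_1,L,\kappa>0$, there are $g:R^2\to R^2$ and $v^0$ satisfying* (1.3)–(1.5) *with the following property. If a sequence* (4.2) *has $\|g(v^N)\|\le\frac12\|g(v^0)\|$ and $\|g(v^k)\|\le\beta\|g(v^0)\|$ for all $k\le N$, then*

$$N\ge\bigl(\kappa/(32\beta)\bigr)^{1/2}.$$

*If in addition the time steps obey* (1.6), *then $N\ge\kappa/4$.*

*Proof.* It suffices to treat $k_1=L=1$; the general case follows on replacing $g(u)$ by $(k_1^2/L)g(Lu/k_1)$. Define $\phi$ by $\phi(0)=0$ and $\phi'(\xi)=\min\{\max\{\xi,0\},\kappa/2\}$. Let

$$g(\xi,\eta)=\bigl(2\xi-\kappa,\ M\eta+\phi(\xi)\bigr)^T,\qquad M=1+\kappa^2/16,\qquad v^0=0.$$

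The symmetric part of $g'-I$ has diagonal entries $1$ and $\kappa^2/16$, and off-diagonal entries in $[0,\kappa/4]$. It is therefore positive semidefinite. Also $g'$ has Lipschitz constant 1, and $\|g(v^0)\|=\kappa$.

Write $v^k=(\xi_k,\eta_k)$, and let $r_k$ be the second component of $g(v^k)$. The first row of (4.2) gives

$$d_k:=\xi_{k+1}-\xi_k=\frac{t_k(\kappa-2\xi_k)}{2+1/s_k}.$$

Hence $0\le\xi_k\le\xi_{k+1}\le\kappa/2$ for all $k$, and on this range $\phi(\xi)=\xi^2/2$. With $\omega_k=M/(M+1/s_k)\in(0,1]$, the second row gives

$$r_{k+1}=(1-t_k\omega_k)r_k+(1-\omega_k)\xi_kd_k+\tfrac12d_k^2.$$

Since $r_0=0$, induction shows that every term on the right is nonnegative. Thus $\frac12d_k^2\le r_{k+1}\le\beta\kappa$ for $k<N$. Halving the residual requires $\xi_N\ge\kappa/4$, so $N(2\beta\kappa)^{1/2}\ge\kappa/4$. This is the first assertion.

Under (1.6) we have $d_k\le s_k\|g(v^k)\|\le1$, which gives the second. $\square$

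**COROLLARY.** *Fix $\beta\ge\frac32$, and admit only sequences* (1.2) *with $\|g(v^k)\|\le\beta\|g(v^0)\|$ for all $k$. For $\kappa\ge2$, the least number of steps needed to reach $\|g\|\le k_1^2/L$ has exact order $\kappa^{1/2}$ in the worst case over problems satisfying* (1.3)–(1.5). *The implied constants depend only on $\beta$.*

We do not know whether (1.2) can be faster when very large intermediate residuals are allowed. Unlike (1.6), our rules are not guaranteed to decrease the residual at every step. We have not computed numerical values for $\alpha$ and $C_0$, and we make no claim about performance for moderate $\kappa$.

## 5. Monotone mappings.

Rule (1.6) allows no positive time step when $k_1=0$. The random rule remains meaningful, and the estimates of § 3 still apply.

**THEOREM 3.** *Suppose $x^Tg'(u)x\ge0$ for all $x,u$, and $g'$ has Lipschitz constant $L$ on $R^n$. Suppose also that every $u$ with $\|g(u)\|\le\frac32\|g(v^0)\|$ lies within distance $R$ of a zero of $g$. Starting from $v^0$, repeat $v\leftarrow$ stage $(v)$ with the random rule until $\|g(v)\|\le\varepsilon$, where $0<\varepsilon<\|g(v^0)\|$. Then the expected total number of steps is at most*

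$$C_1\Bigl(\frac{LR^2}{\varepsilon}+\log_2\frac{2\|g(v^0)\|}{\varepsilon}\Bigr),$$

*where $C_1$ is an absolute constant.*

*Proof.* Work in the scaled variables of one stage. Let $\rho_k$ be the distance from $u^k$ to the set of zeros, and put $r=3+R/(\sigma G)$. For $k+1<N$, let $u^*$ be a zero nearest to $u^k$ and let $\zeta=u^{k+1}-u^*$. Since $\|x_k\|\le3$, we have $\|\zeta\|\le r$.

Multiply the last equation of (2.3) by $2\zeta^T$ and use $\zeta^Tg_{k+1}\ge0$. This gives

$$\rho_{k+1}^2+\|x_k\|^2\le\rho_k^2+2\theta_ke_k^T\zeta. \tag{5.1}$$

Let $K$ be the mean of $g'$ on the segment from $u^{k+1}$ to $u^{k+1}-\zeta/r$, which lies in $\mathcal B_k$. Monotonicity gives $\zeta^Tg(u^{k+1}-\zeta/r)\ge0$. Hence

$$\zeta^TK\zeta=r\,\zeta^T\bigl(g_{k+1}-g(u^{k+1}-\zeta/r)\bigr)\le\tfrac32r^2.$$

By (3.8), $2\theta_ke_k^T\zeta\le CrE_k\le\frac1{32}+Cr^2E_k^2$. Inserting this and (3.19) into (5.1), we obtain

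$$\tfrac1{32}\le\rho_k^2-\rho_{k+1}^2+Cr^2E_k^2\qquad(k+1<N).$$

Summation and (3.17) now give

$$\mathbb EN\lesssim r^2\lesssim1+LR^2/(\alpha^3G).$$

As in the proof of Theorem 1, failed stages at most double this expected cost. The values of $G$ at successive successful stages exceed $\varepsilon$ and decrease by a factor of at least two. There are therefore at most $\log_2(2\|g(v^0)\|/\varepsilon)$ of them, and their reciprocals sum to at most $2/\varepsilon$. Adding the conditional expected costs proves the theorem. $\square$

## REFERENCES

[1] M. AMREIN AND T. P. WIHLER, *Adaptive pseudo-transient-continuation-Galerkin methods for semilinear elliptic partial differential equations*, arXiv:1607.01421, 2016.

[2] K. ANTONAKOPOULOS AND S. J. WRIGHT, *Accelerated second-order methods for monotone equations under higher-order smoothness*, arXiv:2612.10213, 2026.

[3] R. E. BANK AND D. J. ROSE, *Parameter selection for Newton-like methods applicable to nonlinear partial differential equations*, SIAM J. Numer. Anal., 17 (1980), pp. 806–822.

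[4] P. DEUFLHARD, *Adaptive pseudo-transient continuation for nonlinear steady state problems*, ZIB-Report 02-14, Konrad-Zuse-Zentrum, Berlin, 2002.

[5] N. DOIKOV AND YU. NESTEROV, *Gradient regularization of Newton method with Bregman distances*, Math. Program., 204 (2024), pp. 1–25.

[6] M. EISENMANN, M. KOVÁCS, R. KRUSE AND S. LARSSON, *On a randomized backward Euler method for nonlinear evolution equations with time-irregular coefficients*, arXiv:1709.01018, 2017.

[7] G. GLAESER, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier, 13 (1963), pp. 203–210.

[8] R. JIANG AND T. YOON, *Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems*, arXiv:2609.30212, 2026.

[9] C. T. KELLEY AND D. E. KEYES, *Convergence analysis of pseudo-transient continuation*, SIAM J. Numer. Anal., 35 (1998), pp. 508–523.

[10] D. W. MARQUARDT, *An algorithm for least-squares estimation of nonlinear parameters*, J. Soc. Indust. Appl. Math., 11 (1963), pp. 431–441.

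[11] K. MISHCHENKO, *Regularized Newton method with global $O(1/k^2)$ convergence*, SIAM J. Optim., 33 (2023), pp. 1440–1462.

[12] R. D. C. MONTEIRO AND B. F. SVAITER, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM J. Optim., 22 (2012), pp. 914–935.

[13] J. M. ORTEGA AND W. C. RHEINBOLDT, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[14] B. POLYAK AND A. TREMBA, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, Optim. Methods Softw., 35 (2020), pp. 1272–1303.

[15] X. ZHANG, L. CHEN, L. PAN, C. LIU, J. YANG AND J. ZHANG, *Optimal high-order methods for solving monotone variational inequalities*, arXiv:2609.23557, 2026.
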